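# The Exact Number of Nyquist Constraints Needed to Reach a Stable Design of Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many times the stability constraint of Polak and Mayne, which keeps the determinant of the return difference out of a forbidden region, must be applied to pass from one stabilizing controller to another of the same order. If every stable pole configuration can be assigned and the regions may be chosen freely, the answer is $\lfloor d/\pi\rfloor+1$, where $d$ is the largest phase difference between the two characteristic polynomials. This is also the least number of segments in a polygonal path joining them among the monic Hurwitz polynomials of their degree.

The formula rests on a factorization. A stable, minimum phase, biproper real rational function of degree $N$, whose phase is everywhere less than $K\pi/2$ in modulus, is a product of $K$ strictly positive real functions of degree at most $N$. The case $K=2$ is a theorem of Yu and Wang. We also prove that a phase bound $\alpha+\beta$ can always be split into bounds $\alpha$ and $\beta$, without raising the degree, if and only if both are multiples of $\pi/2$.

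## 1. Introduction.

This paper studies the repeated use of constraints of the form:

$$\det T(i\omega)\notin\mathcal B\quad\text{for all }\omega \tag{1}$$

where $T$ is the matrix return difference of a linear multivariable system and $\mathcal B$ is a region joining the origin of the complex plane to infinity. Polak and Mayne [1] expressed (1) as a functional inequality, so that it could be imposed by a feasible directions algorithm.

When the open loop is stable, (1) guarantees that the closed loop is stable. However, many stable designs violate (1) for every choice of $\mathcal B$. One may then close the loop with an intermediate controller, regard the result as a new stable plant, and impose (1) on a further change of controller. We call each such change a *stage*, and ask how many stages are needed to reach a given design if the order of the controller may not grow.

Let $d$ be the largest phase difference between the initial and final characteristic polynomials. A stage changes the phase by less than $\pi$, so at least $\lfloor d/\pi\rfloor+1$ stages are needed. We show that this number suffices for every pair of designs, provided that stable poles can be assigned freely and $\mathcal B$ may be arbitrarily thin. If $\mathcal B$ is the left half plane, the exact number is $\lfloor 2d/\pi\rfloor+1$.

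The difficulty lies in the fixed order. Without it, one could approximate a fractional power of $\det T$ by a rational function and divide the phase in any proportion. With it, we show that the division is always possible only at multiples of a right angle.

Earlier work settles the case $d<\pi$. This inequality is the classical condition for stability of a segment of polynomials [2]. Anderson et al. [3] obtained common strictly positive real (SPR) multipliers, of unrestricted degree, by rational approximation. Yu and Wang [4] proved that the ends of a stable segment have a common SPR numerator of the same degree. A second proof, which like ours examines the imaginary zeros of a weakly positive real solution, appears in [5]. The restriction on the degree is a serious one, since the corresponding statement for interval families is false [6].

These results do not apply when $d\ge\pi$. Our main step shows that, however large $d$ is, one SPR factor of the same degree reduces a bound $(k+1)\pi/2$ on the phase to $k\pi/2$. Reference polynomials other than the open loop one are used for design in [7,8], and connectedness of the set of stabilizing gains is studied in [9]. To our knowledge, neither the exact count nor the factorization into three or more factors has been given before.

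The construction is described first in a conceptual form, which solves linear functional inequalities exactly, and then in an implementable form, which solves finitely many linear programs.

## 2. Definitions and Assumptions.

Let $(A,B,C)$ be a real system of order $N\ge1$, let $z$ be a feedback gain matrix, and let:

$$\chi_z(s)\triangleq\det(sI-A+BzC).$$

A dynamic compensator of fixed order is included by augmenting the state. Let $\mathcal H_N$ denote the set of real monic polynomials of degree $N$ whose zeros all have negative real part. The design $z$ is *stabilizing* if $\chi_z\in\mathcal H_N$. The return difference for a change from $z$ to $z'$, and its determinant, are:

$$T(s)=I+(z'-z)C(sI-A+BzC)^{-1}B,\qquad \det T=\chi_{z'}/\chi_z. \tag{2}$$

Frequencies range over the circle $\bar R\triangleq R\cup\{\infty\}$. A *forbidden region* is a closed, connected, unbounded set $\mathcal B\subset\mathbb C$ containing $0$. The pair $(z,z')$ is a *stage* if $z$ is stabilizing and (1) holds on $\bar R$ for some forbidden region. Our problem is:

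**P1.** Given stabilizing $z$ and $z^*$, find the least $K\ge1$ for which there is a sequence $z=z_0,\dots,z_K=z^*$ such that every $(z_{j-1},z_j)$ is a stage.

The upper bounds for P1 require one assumption:

**A1.** Every $p\in\mathcal H_N$ equals $\chi_z$ for some $z$.

A1 holds, for example, for state feedback when $(A,B)$ is controllable [10]. It is not needed for the results which concern polynomials alone.

For $p,q\in\mathcal H_N$ let:

$$\phi_p(\omega)\triangleq\sum_{p(\rho)=0}\arg(i\omega-\rho),\qquad \Delta\triangleq\phi_q-\phi_p,\qquad d(p,q)\triangleq\max_{\omega\in\bar R}|\Delta(\omega)| \tag{3}$$

where zeros are repeated according to multiplicity and the arguments lie in $(-\pi/2,\pi/2)$. The function $\Delta$ is odd and continuous on $\bar R$, with $\Delta(0)=\Delta(\infty)=0$, and $d$ satisfies the triangle inequality. A real rational function is *SPR* if it has no poles in $\operatorname{Re}s\ge0$ or at infinity, and has positive real part on $i\bar R$. Thus $q/p$ is SPR if and only if $d(p,q)<\pi/2$.

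Now let $k\ge1$ be an integer such that $d(p,q)<(k+1)\pi/2$, and define:

$$\theta^-\triangleq\max\{-\pi/2,\ \Delta-k\pi/2\},\qquad \theta^+\triangleq\min\{\pi/2,\ \Delta+k\pi/2\}. \tag{4}$$

Then $-\pi/2\le\theta^-<\theta^+\le\pi/2$ at every frequency. For a polynomial $r$ of degree at most $N$, let:

$$\lambda^\pm(r,\omega)\triangleq\mp\operatorname{Im}\big[e^{-i\theta^\pm(\omega)}(r/p)(i\omega)\big]. \tag{5}$$

Both numbers are positive exactly when $(r/p)(i\omega)$ lies in the open sector $\theta^-<\arg w<\theta^+$. Both are non-negative exactly when it lies in the closure of this sector. An intermediate polynomial is obtained from the following linear subproblem:

**P2.** Given $(p,q,k)$, find a real polynomial $r$ of degree at most $N$ such that $\lambda^-(r,\omega)>0$ and $\lambda^+(r,\omega)>0$ for all $\omega\in\bar R$.

## 3. The Conceptual Algorithm.

**Algorithm I:**

*Data:* $p,q\in\mathcal H_N$.

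*Step 0:* Set $j=0$, $p_0=p$, $k=\lfloor 2d(p,q)/\pi\rfloor$.

*Step 1:* If $k=0$, set $p_{j+1}=q$ and stop.

*Step 2:* Compute a solution $r$ of P2 for $(p_j,q,k)$.

*Step 3:* Let $p_{j+1}$ be $r$ divided by its leading coefficient. Set $j=j+1$, $k=k-1$, and go to Step 1. #

The analysis uses two results whose proofs are in the Appendix. The first is classical in substance (see [2]). The second is the main step of the paper.

**Proposition 1.** Let $p\in\mathcal H_N$, and let $q$ be real and monic of degree $N$. The following are equivalent:

(i) the locus $(q/p)(i\bar R)$ misses some forbidden region;

(ii) $q\in\mathcal H_N$ and $d(p,q)<\pi$;

(iii) the locus misses $(-\infty,0]$;

(iv) the segment $[p,q]$ lies in $\mathcal H_N$. #

**Proposition 2.** Let $p,q\in\mathcal H_N$, $k\ge1$ and $d(p,q)<(k+1)\pi/2$. Then P2 has a solution. Every solution is a positive multiple of an $r\in\mathcal H_N$ satisfying:

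$$d(p,r)<\pi/2,\qquad d(r,q)<k\pi/2. \tag{6}$$

#

**Theorem 1.**

(i) Algorithm I is well defined. It yields $p=p_0,\dots,p_K=q$ in $\mathcal H_N$, with $K=\lfloor 2d(p,q)/\pi\rfloor+1$ and $d(p_{j-1},p_j)<\pi/2$ for all $j$.

(ii) Let $F$ be a real rational function of degree $N$, with $F(0)>0$ and with no poles or zeros in $\operatorname{Re}s\ge0$ or at infinity. Let $\arg F(i\omega)$ be its continuous argument vanishing at $\omega=0$, and let $K\ge1$. Then $F$ is a product of $K$ SPR functions, each of degree at most $N$, if and only if $\max_\omega|\arg F(i\omega)|<K\pi/2$.

*Proof.* (i) The inequality $d(p_j,q)<(k+1)\pi/2$ holds after Step 0, and by Proposition 2 it is preserved by Steps 2 and 3. When $k=0$ it gives the bound on the last link. The other bounds are contained in (6).

(ii) Necessity holds because phases add. For sufficiency, write $F=cq/p$ with $c>0$ and $p,q\in\mathcal H_N$. By (i), $F=c\prod_j p_j/p_{j-1}$ with at most $K$ SPR factors. Absorb $c$ in one of them, and add factors equal to $1$ if necessary. #

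The answer to P1 is now at hand.

**Theorem 2.**

Let A1 hold, let $z,z^*$ be stabilizing, and let $d=d(\chi_z,\chi_{z^*})$.

(i) The least number of stages from $z$ to $z^*$ is $\lfloor d/\pi\rfloor+1$.

(ii) If every stage must use the closed left half plane as its forbidden region, the least number is $\lfloor 2d/\pi\rfloor+1$.

Without A1, both numbers remain lower bounds.

*Proof.* By (2) and Proposition 1, $(z,z')$ is a stage exactly when both designs are stabilizing and $d(\chi_z,\chi_{z'})<\pi$. For the half plane, $\pi$ is replaced by $\pi/2$. The triangle inequality gives the lower bounds.

Apply Algorithm I to $p=\chi_z$, $q=\chi_{z^*}$, and realize the intermediate polynomials by A1. This proves (ii). For (i), retain only $p_0,p_2,p_4,\dots$ and $q$. Consecutive members are at distance less than $\pi$, and the number of links is $\lceil(\lfloor2d/\pi\rfloor+1)/2\rceil=\lfloor d/\pi\rfloor+1$. #

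**Corollary.** For all distinct $p,q\in\mathcal H_N$, the least number of segments in a polygonal path from $p$ to $q$ within $\mathcal H_N$ is $\lfloor d(p,q)/\pi\rfloor+1$.

*Proof.* Use Proposition 1(iv) in the preceding argument. #

The finitely many loci in Theorem 2(i) are compact and miss $(-\infty,0]$. Hence they all miss the parabolic region $\{x+iy\mid x\le\eta-y^2/\eta\}$ for some $\eta>0$, which depends on the designs.

## 4. The Implementable Algorithm.

For real $r$ we have $\lambda^-(r,-\omega)=\lambda^+(r,\omega)$, so P2 need only be imposed at $\omega=\tan t$, $t\in[0,\pi/2]$. Let $\|r\|_\infty$ be the largest modulus of a coefficient of $r$. Let $\Lambda$ be a Lipschitz constant for the functions $t\mapsto\lambda^\pm(r,\tan t)$, valid for all $\|r\|_\infty\le1$. One exists because $(r/p)(i\tan t)$ and $\Delta(\tan t)$ are smooth on $[0,\pi/2]$. As in [1], we use dyadic grids:

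$$\Omega_\ell\triangleq\{\tan(h\pi/2^{\ell+1})\mid h=0,1,\dots,2^\ell\}.$$

**P3.** $\quad\sigma_\ell=\max\{\sigma\mid\lambda^\pm(r,\omega)\ge\sigma,\ \omega\in\Omega_\ell;\ \|r\|_\infty\le1\}$.

This is a linear program in $N+2$ real variables.

**Algorithm II** is Algorithm I with Step 2 replaced by:

*Step 2a:* Set $\ell=0$ and choose $\Lambda$ for $(p_j,q,k)$.

*Step 2b:* Solve P3, obtaining $r$ and $\sigma_\ell$.

*Step 2c:* If $\sigma_\ell>\Lambda\pi/2^{\ell+2}$, go to Step 3. Else set $\ell=\ell+1$ and go to Step 2b. #

**Theorem 3.**

Algorithm II stops after finitely many linear programs, and its output has the properties in Theorem 1(i).

*Proof.* Every $t$ is within $\pi/2^{\ell+2}$ of a grid point, so an accepted $r$ solves P2. By Proposition 2 and compactness, there are an $r$ with $\|r\|_\infty\le1$ and a $\sigma^*>0$ such that $\lambda^\pm(r,\cdot)\ge\sigma^*$. Hence $\sigma_\ell\ge\sigma^*$ for all $\ell$, and the test in Step 2c is eventually passed. #

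## 5. Other Angles and Performance Constraints.

It might be expected that the phase can be divided in any proportion. The next two results, also proved in the Appendix, show that it cannot. Say that $(\alpha,\beta)$ *splits* if, for all $N$ and all $p,q\in\mathcal H_N$ with $d(p,q)<\alpha+\beta$, there is an $r\in\mathcal H_N$ with $d(p,r)<\alpha$ and $d(r,q)<\beta$. This property is symmetric in $\alpha$ and $\beta$.

**Proposition 3.** If neither of $\alpha,\beta>0$ is a multiple of $\pi/2$, then $(\alpha,\beta)$ does not split. #

**Proposition 4.** If $\alpha>0$ is a multiple of $\pi/2$ and $\beta>0$ is not, then $(\alpha,\beta)$ does not split. #

**Theorem 4.**

A pair of positive angles splits if and only if both are integer multiples of $\pi/2$.

*Proof.* Necessity follows from Propositions 3 and 4. If $\alpha=a\pi/2$ and $\beta=b\pi/2$, apply Proposition 2 successively with $k=a+b-1,\dots,b$. After these $a$ steps, the polynomial obtained is within less than $\alpha$ of $p$ and less than $\beta$ of $q$. #

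A related effect is that any fixed phase margin, however small, can double the number of stages.

**Theorem 5.**

Let A1 hold, let $\pi/2\le\gamma<\pi$, and let every stage use the forbidden region $\{0\}\cup\{w\mid|\arg w|\ge\gamma\}$. Then $\lfloor2d/\pi\rfloor+1$ stages always suffice. For every $N$ there is a pair of designs for which this number is necessary and equals $N$.

*Proof.* Sufficiency follows from Theorem 2(ii). Take $p=(s+\varepsilon)^N$ and $q=(s+1/\varepsilon)^N$. For small $\varepsilon$ we have $\lfloor2d/\pi\rfloor+1=N$. Suppose that, along a sequence $\varepsilon\to0$, they are joined by chains $p_0,\dots,p_K$ with $K<N$ and $d(p_{j-1},p_j)<\gamma$.

Each chain has at most $N^2$ zeros in all. We may therefore choose $\omega\in(\varepsilon,1/\varepsilon)$ so that the distance from $\log\omega$ to every $\log|\rho|$, with $\rho$ one of these zeros, tends to infinity. Then $\phi_{p_j}(\omega)=n_j\pi/2+o(1)$, where $n_j$ counts the zeros of $p_j$ of modulus less than $\omega$. Since $\gamma<\pi$, eventually $|n_j-n_{j-1}|\le1$. But $n_0=N$ and $n_K=0$, a contradiction. #

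Finally, disturbance suppression in many loops forces $d$ to be large. The argument is that of Bode [11], applied to the determinant.

**Proposition 5.** Let $T$ be an $n\times n$ rational matrix with $\det T=q/p$, where $p,q\in\mathcal H_N$. Suppose that $\|T^{-1}(i\omega)\|\le\delta$ for $|\omega|\le\omega_1$, and $\|T(i\omega)\|\le\mu$ for $|\omega|\ge\omega_2$, in the spectral norm, with $0<\omega_1<\omega_2$. Then:

$$d(p,q)\ge n\,\frac{\mathbf K}{\mathbf K'}\log\frac1{\delta\mu} \tag{7}$$

where $\mathbf K$ and $\mathbf K'$ are the complete elliptic integral of modulus $\omega_1/\omega_2$ and its complement. #

For example, with $n=10$, $\delta=0.01$, $\mu=2$ and $\omega_2=10\omega_1$, (7) gives $d>16.6$. Every such design is at least six stages from the open loop.

## 6. Conclusion.

Under pole assignability, the conservatism of the constraint (1) is measured exactly by one number, the phase distance $d$. Raising the order of the intermediate controllers is never needed to attain the lower bound which this number imposes.

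The count concerns a given target and imposes only stability on the intermediate designs. We do not claim that a descent method, restarted without knowledge of the target, finds a shortest sequence. The exact count for a fixed region containing a disc about the origin, where gain as well as phase must enter, is left open.

## Appendix

**Proof of Proposition 1.** Assume (i). Then $0$ lies in the unbounded component of the complement of the locus, so every closed curve contained in the locus has winding number zero about $0$. Applying this to the whole locus gives $q\in\mathcal H_N$, by the argument principle. If $|\Delta(\omega_0)|=\pi$ for some $\omega_0>0$, then, since $\Delta$ is odd, the part $|\omega|\le\omega_0$ of the locus is a closed curve of winding number $\pm1$. This is impossible, so (ii) holds. The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i) are immediate.

Finally, (iii) says that no member of $[p,q]$ has an imaginary zero. Since the zeros move continuously along the segment, this is equivalent to (iv). #

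For $\tau\ge0$ write $p^\tau(s)\triangleq p(s+\tau)$, and let $\Delta^\tau$ be the phase difference of $q^\tau$ and $p^\tau$.

**Fact 1.** $\Delta^\tau(\omega)$ is continuous on $[0,\infty)\times\bar R$, and $d(p^\tau,q^\tau)\to0$ as $\tau\to\infty$. If $p\ne q$ and $\tau>0$, then $d(p^\tau,q^\tau)<d(p,q)$.

*Proof.* The function $\log(q/p)$ has a branch which is holomorphic on $\operatorname{Re}s\ge0$ and at infinity, where it vanishes. Its imaginary part at $\tau+i\omega$ is $\Delta^\tau(\omega)$. Apply the strong maximum principle. #

To treat $\omega=\infty$ like any other frequency, we use homogeneous coordinates. A *form* of degree $m$ is a homogeneous polynomial of degree $m$ in $(\cos t,\sin t)$ with complex coefficients. A bar denotes conjugation, and points $t$ are counted modulo $\pi$. Forms factor uniquely into linear forms, and a non-zero form of degree $m$ has at most $m$ zeros, counted with multiplicity. The real forms of degree $m$ constitute a space of dimension $m+1$, and take arbitrary real values at any $m+1$ or fewer points.

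To a polynomial $r$ of degree at most $N$ we attach the form $R(t)=(\cos t)^Nr(i\tan t)$. This is a bijection onto the forms of degree $N$. We define $P$ and $Q$ likewise, and regard all functions of $\omega$ as functions of $t$.

Call a form *stable* if it is a non-zero constant times a product of factors $i\sin t-\rho\cos t$ with $\operatorname{Re}\rho<0$. A stable form of degree $m$ has no zeros, and its argument increases by $m\pi$ when $t$ increases by $\pi$. It is coprime to the conjugate of any stable form. The forms $P$ and $Q$ are stable.

A *weak solution* of P2 is a real polynomial $r\ne0$, of degree at most $N$, with $\lambda^\pm(r,\cdot)\ge0$. Its *contact points* are the points at which $\lambda^-$ or $\lambda^+$ vanishes.

**Fact 2.** Let $r$ be a weak solution which is not a multiple of $q$. Then $R=GR_1$, where $G$ is a real form of some degree $\nu$ and $R_1$ is a stable form of degree $N-\nu$. There are at most $2N-\nu$ contact points.

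*Proof.* We have $\operatorname{Re}(r/p)\ge0$ on $i\bar R$. This real part does not vanish identically there, since otherwise $r/p$ would be an imaginary constant, and hence zero. Thus $\operatorname{Re}(r/p)>0$ in $\operatorname{Re}s>0$, and $r$ has no zeros in that half plane. The imaginary zeros of $r$, and any deficiency in its degree, contribute real linear factors to $R$, up to constants. This gives the factorization.

There are two kinds of contact point.

(a) *Points at which $\operatorname{Re}(R/P)=0$.* These include the zeros of $G$. They are zeros of $\operatorname{Re}(R\bar P)$, a non-negative, non-zero form of degree $2N$. Each has even multiplicity, so there are at most $N$ of them.

(b) *Points at which $\operatorname{Re}(R/P)>0$.* Near such a point $G\ne0$, and $\vartheta\triangleq\arg(R/P)$ is continuous. At the point itself, (4) gives $\vartheta=\Delta\pm k\pi/2$. Consider the real form of degree $2N-\nu$:

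$$Y\triangleq\operatorname{Im}(i^kR_1\bar Q).$$

If $Y\equiv0$, then $Q$ divides $R_1\bar Q$ and hence $R_1$, so $r$ is a multiple of $q$. Therefore $Y\not\equiv0$. Near our point:

$$GY=|R||Q|\sin(k\pi/2+\vartheta-\Delta).$$

The angle on the right lies in $[0,k\pi]$, by (4), and equals $0$ or $k\pi$ at the point. Hence $Y$ vanishes there without changing sign, and the zero has even multiplicity.

On the other hand, the argument of $R_1\bar Q$ decreases by $\nu\pi$ when $t$ increases by $\pi$. Starting from a point at which $Y\ne0$, the argument of $i^kR_1\bar Q$ therefore crosses $\nu$ distinct multiples of $\pi$. Thus $Y$ has at least $\nu$ zeros of odd multiplicity. The number of points of kind (b) is consequently at most $[(2N-\nu)-\nu]/2=N-\nu$.

Adding the two bounds completes the proof. #

**Fact 3.** If P2 has a weak solution, it has a solution.

*Proof.* Suppose first that the weak solution is $cq$. Evaluation at $\omega=0$ gives $c>0$. Hence $\operatorname{Re}(q/p)\ge0$ and $|\Delta|\le\pi/2$. The functions $1+q/p$ and $1+p/q$ then have positive real part. Thus $\vartheta=\arg(1+q/p)$ satisfies $|\vartheta|<\pi/2$ and $|\vartheta-\Delta|<\pi/2$, and $p+q$ solves P2.

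Otherwise Fact 2 applies. Consider the real-linear map:

$$H\mapsto\operatorname{Im}(H\bar R_1)$$

from the complex forms of degree $N$ to the real forms of degree $2N-\nu$. Since $R_1$ and $\bar R_1$ are coprime, its kernel consists of the forms $WR_1$ with $W$ real of degree $\nu$. Its image therefore has dimension $(2N+2)-(\nu+1)=2N-\nu+1$, so the map is onto.

At each contact point $t_j\in[0,\pi)$ choose $w_j$ such that $w_j/P(t_j)$ lies in the open sector. There are at most $2N-\nu$ contact points, so some $H$ satisfies $\operatorname{Im}(H\bar R_1)(t_j)=\operatorname{Im}(w_j\bar R_1(t_j))$ for all $j$. Then $H(t_j)-w_j$ is a real multiple of $R_1(t_j)$. By adding a suitable $WR_1$, we can also arrange that $H(t_j)=w_j$ at the zeros of $G$, of which there are at most $\nu$. Thus, at every contact point:

$$H(t_j)=w_j+c_jR(t_j),\qquad c_j\text{ real}.$$

Let $h$ be the complex polynomial corresponding to $H$. By real-linearity of (5), for each choice of sign, $\lambda^\pm(h,\omega)>0$ wherever $\lambda^\pm(r,\omega)=0$. By compactness, $\lambda^\pm(r+\eta h,\cdot)>0$ on $\bar R$ for small $\eta>0$.

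Since $\theta^-(-\omega)=-\theta^+(\omega)$, conjugating the coefficients of $r+\eta h$ preserves this pair of inequalities. The mean of the two polynomials is a real solution of P2. #

**Proof of Proposition 2.** By Fact 1, P2 is defined for $(p^\tau,q^\tau,k)$ for all $\tau\ge0$, and the functions (5) are jointly continuous in $(r,\tau,\omega)$. Let $J$ be the set of $\tau\ge0$ for which P2 has a solution.

For large $\tau$ we have $d(p^\tau,q^\tau)<k\pi/2$, and $p^\tau$ itself is a solution. Hence $J\ne\emptyset$. By compactness of $\bar R$, $J$ is open in $[0,\infty)$. If $\tau_j\in J$ and $\tau_j\to\tau$, normalize the corresponding solutions by $\|r_j\|_\infty=1$. An accumulation point is a weak solution at $\tau$, and so $\tau\in J$ by Fact 3. Thus $J$ is also closed, and $0\in J$.

If $r$ is a solution, the minimum principle gives $\operatorname{Re}(r/p)>0$ on $\operatorname{Re}s\ge0$ and at infinity. Hence $r$ is a positive multiple of a member of $\mathcal H_N$. The principal argument of $r/p$ is continuous and vanishes at $\omega=0$, so it equals $\phi_r-\phi_p$. Now (6) follows from (4). #

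For the next two proofs let $\operatorname{gd}w\triangleq2\arctan e^w-\pi/2$. On $[0,\infty)$ this function is strictly concave and increases from $0$ to $\pi/2$. For $0<x\le y$:

$$\max_{\omega>0}\,[\arctan(\omega/x)-\arctan(\omega/y)]=\operatorname{gd}\big(\tfrac12\log(y/x)\big), \tag{A1}$$

the maximum being attained at $\omega=\sqrt{xy}$.

**Proof of Proposition 3.** Write $\alpha=a\pi/2+\xi$ and $\beta=b\pi/2+\eta$, with integers $a,b\ge0$ and $\xi,\eta\in(0,\pi/2)$. Let $m=a+b$, $u=\operatorname{gd}^{-1}\xi$ and $v=\operatorname{gd}^{-1}\eta$. By strict concavity there is a $w>u+v$ with $\operatorname{gd}w<\xi+\eta$. Put $y=e^{2w}$ and:

$$p=(s+1/\varepsilon)^m(s+y),\qquad q=(s+\varepsilon)^m(s+1).$$

By (A1), $d(p,q)<\alpha+\beta$ for all $\varepsilon\in(0,1)$. If $(\alpha,\beta)$ splits, there are $r_\varepsilon\in\mathcal H_{m+1}$ with $\phi_q-\beta<\phi_{r_\varepsilon}<\phi_p+\alpha$.

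Along a sequence $\varepsilon\to0$, the zeros of $r_\varepsilon$ converge on the Riemann sphere. Let $j$ of them tend to $0$, and let $g$ be the real monic polynomial whose zeros are the finite non-zero limits. Define $\phi_g$ by (3), with arguments in $[-\pi/2,\pi/2]$. The zeros which tend to infinity contribute no phase in the limit. Hence, for all but finitely many $\omega>0$:

$$-\eta+\arctan\omega\ \le\ (j-a)\pi/2+\phi_g(\omega)\ \le\ \xi+\arctan(\omega/y).$$

Letting $\omega\to0$ gives $j=a$. Letting $\omega\to\infty$ then gives $\deg g=1$, so $g=s+x$ with $x>0$. By (A1), the left inequality implies $\frac12\log x\le v$, and the right one implies $\frac12\log(y/x)\le u$. Hence $w\le u+v$, a contradiction. #

**Proof of Proposition 4.** Write $\alpha=a\pi/2$ and $\alpha+\beta=m\pi/2+\eta$, with $\eta\in(0,\pi/2)$. Let $M=m+1$ and $N=m+M$, so that $N<2M$.

(a) *A pair with $M$ equal peaks.* Fix $c^*>1$ with $\operatorname{gd}(\log c^*)>\eta$. For large $L$ and $c\in[1,c^*]^M$, let:

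$$p=(s+L^{2M+2})^m\prod_{j=1}^M(s+c_jL^{2j}),\qquad q=(s+1)^m\prod_{j=1}^M(s+L^{2j}/c_j).$$

For $\omega>0$, each pair of corresponding factors contributes non-negatively to $\Delta$. Let $I_j=[L^{2j-1},L^{2j+1}]$. The two $m$-th powers contribute less than $m\pi/2$ everywhere, and $m\pi/2+O(1/L)$ on $\bigcup_jI_j$. The $j$-th pair contributes $O(1/L)$ outside the interior of $I_j$, and has maximum $\operatorname{gd}(\log c_j)$, attained at $L^{2j}$. These estimates are uniform in $c$.

Hence, for large $L$, we have $\Delta<\alpha+\beta$ outside the interiors of the $I_j$. Moreover, the continuous function $\max_{I_j}\Delta-(\alpha+\beta)$ of $c$ is negative when $c_j=1$ and positive when $c_j=c^*$. By the Poincaré–Miranda theorem, these $M$ functions have a common zero. For that $c$, $d(p,q)=\alpha+\beta$, and $\Delta$ attains this value at distinct points $\omega_1,\dots,\omega_M>0$.

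(b) *No intermediate polynomial.* By Fact 1, $d(p^\tau,q^\tau)<\alpha+\beta$ for $\tau>0$. If $(\alpha,\beta)$ splits, there are $r_\tau\in\mathcal H_N$ for which $\vartheta_\tau\triangleq\phi_{r_\tau}-\phi_{p^\tau}$ satisfies:

$$0<\alpha-\vartheta_\tau<\alpha+\beta-\Delta^\tau. \tag{A2}$$

Along a sequence $\tau\to0$, let $r_\tau/\|r_\tau\|_\infty\to r\ne0$, and define:

$$X(\omega)\triangleq\operatorname{Im}\big[i^a\,p(i\omega)\,\overline{r(i\omega)}\big].$$

This is a real polynomial of degree at most $2N$, and it is either even or odd. It is the limit of $|p^\tau||r_\tau|\sin(\alpha-\vartheta_\tau)/\|r_\tau\|_\infty$.

The right side of (A2) is less than $\pi$ on a fixed neighborhood of $\omega_j$ for small $\tau$, and it tends to $0$ at $\omega_j$. Hence $X\ge0$ near $\omega_j$ and $X(\omega_j)=0$. Thus each of the $2M$ points $\pm\omega_j$ is at least a double zero of $X$. Since $4M>2N$, it follows that $X\equiv0$, i.e. $p(s)r(-s)=\pm p(-s)r(s)$.

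Since $p(s)$ and $p(-s)$ are coprime, $r$ is a multiple of $p$. The monic polynomials $r_\tau$ therefore converge to $p$, and $\vartheta_\tau(\omega_1)\to0$. But (A2) gives $\vartheta_\tau(\omega_1)\to\alpha>0$, a contradiction. #

**Proof of Proposition 5.** The map $w\mapsto s=-i\omega_1\operatorname{sn}(w,\omega_1/\omega_2)$ takes the rectangle $|\operatorname{Re}w|<\mathbf K$, $0<\operatorname{Im}w<\mathbf K'$ onto $\operatorname{Re}s>0$. The bottom corresponds to $|\omega|\le\omega_1$ and the top to $|\omega|\ge\omega_2$.

Write $\log(q/p)=U+iV$ as a function of $w$, using the branch in Fact 1. Then $U\ge n\log(1/\delta)$ on the bottom, $U\le n\log\mu$ on the top, and $|V|\le d(p,q)$ on the sides. The real part of Cauchy's theorem for the rectangle gives:

$$2\mathbf K\,n\log\frac1{\delta\mu}\le\int_{\rm bottom}U-\int_{\rm top}U=\int_{\rm right}V-\int_{\rm left}V\le2\mathbf K'd(p,q),$$

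where the integrals are with respect to length. This is (7). #
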